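# Polytopes with No Well-Centered Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A central path ends at the analytic center of the optimal face, and this point depends on the inequalities that represent the polytope. The prime analytic center of Caron, Greenberg and Holder has no such dependence. We ask whether one representation, chosen before the objective is known, can send every central path to the prime analytic center of its optimal face. The answer is no, even for a polygon with at most nine sides, and even if any finite number of redundant inequalities and any positive weights are allowed. We then measure the failure on optimal edges, where the prime analytic center is the midpoint. Over $n$-dimensional polytopes with at most $m$ facets, the best representations guarantee that the limit stays a fraction $(C_n+o(1))/m$ of the edge away from both vertices, and no more. Here $n$ is fixed, $m\to\infty$, $C_2=\ln 16$, $C_3=4/3$, and $C_n=1$ for $n\ge4$. Thus, from dimension four on, redundant inequalities and weights give no asymptotic worst-case improvement over a prime representation.

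**Keywords:** polyhedral theory, linear programming, analytic center, prime analytic center, central path, redundant inequalities

## 1 Introduction

Since the work of McLinden [9] and of Adler and Monteiro [1], it has been understood how the central path of a linear program chooses among alternative optima: it converges to the analytic center of the optimal face. Sonnevend [12] bounded the distance from an analytic center to the boundary in terms of the number of inequalities. Both the center and the bound belong to a representation, rather than to the polytope.

Caron, Greenberg and Holder [3] studied this dependence. They proved that a repelling path, of which the central path is a special case, converges to the analytic center of a certain optimal set [3, Theorem 3.2]. They also proved that all representations without redundant inequalities have the same analytic center, called the *prime analytic center* [3, Theorem 5.2]. These two points need not agree. An inequality that shapes the polytope can be redundant on the optimal face, where it still moves the limit. The concluding section of [3] suggests that the prime analytic center of the optimality region would be a useful solution, and it asks how limits are related to weights.

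It is natural to try to remove the discrepancy by changing the representation. Every interior point of a polytope is a weighted analytic center (see [11]). Further, Deza, Nematollahi, Peyghami and Terlaky [5] showed that redundant inequalities can steer the central path past every vertex of a Klee–Minty cube; see also [6]. These results control one center, or the path of one objective. Our question is whether a single representation can serve all objectives. We know of no earlier result showing that it cannot.

We test a representation on the objectives whose optimal set is an edge. The *depth* of the limit is its distance to the nearer vertex, divided by the length of the edge, so the prime analytic center has depth $1/2$. Let $\tau_n(m)$ be the supremum of the depths that can be guaranteed on all edges, by a suitable representation, for every $n$-dimensional polytope with at most $m$ facets. The standard estimate gives $\tau_n(m)\ge 1/(m-n+1)$. Our main result, Theorem 5.3, is that as $m\to\infty$,

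$$
\tau_2(m)\sim\frac{\ln16}{m},\qquad \tau_3(m)\sim\frac{4}{3m},\qquad \tau_n(m)\sim\frac1m\quad\text{for fixed } n\ge4 .
$$

In particular, no rule for choosing a representation of the polytope can turn the limit in [3, Theorem 3.2] into the prime analytic center. Our examples use widely separated scales, as do those of Allamigeon, Benchimol, Gaubert and Joswig [2], who bound the complexity of following one path.

Section 2 fixes terminology. Section 3 proves a general obstruction, in which edges compete for the weight of a representation. We apply it in §4 to construct polytopes in every dimension $n\ge2$. Section 5 constructs representations that match these examples, and §6 lists some open questions.

## 2 Terms and Concepts

Throughout, $\mathcal P$ is an $n$-dimensional polytope in $\mathbb R^n$, with $n\ge2$. A polytope of lower dimension is viewed in its affine hull. We identify an inequality with its *slack*, an affine function $s$ that is nonnegative on $\mathcal P$ and not identically zero. A *representation* is a finite list of slacks, with repetitions allowed, such that $\mathcal P=\{x: s_r(x)\ge0\text{ for all } r\}$. It necessarily contains a slack for each facet, and it is *prime* if it contains nothing else and has no repetitions. A *weighted representation* also assigns a weight $w_r>0$ to each $s_r$. Integer weights are equivalent to repetitions.

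By Farkas' lemma, every affine function that is nonnegative on a polytope is a nonnegative combination of the slacks of any representation. For a proper face $F$, we write $\ell_F$ for the sum of the slacks of the facets that contain $F$, with the scaling of these slacks fixed once. On the polytope, $\ell_F$ is nonnegative and vanishes exactly on $F$.

The *center* of an edge $e=[u,v]$ is the maximizer over $e$ of $\sum w_r\ln s_r$, where the sum omits the slacks that vanish identically on $e$. If $e$ is the optimal set of a linear objective, this center is the limit of the central path [1, 9]. For unit weights, this is [3, Lemma 3.6] with the objective cut as the only repelling inequality. If the center is $(1-z)u+zv$, the *depth* of $e$ is $\min\{z,1-z\}$.

**Definition.** Let $\tau(\mathcal P)$ be the supremum, over all weighted representations of $\mathcal P$, of the least depth of an edge. Let $\tau_n(m)$ be the infimum of $\tau(\mathcal P)$ over all $n$-dimensional polytopes with at most $m$ facets.

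As an illustration, consider the trapezoid

$$x_1\ge0,\qquad x_2\ge0,\qquad 1-x_2\ge0,\qquad 2-x_1-x_2\ge0 .$$

The two horizontal edges are centered at their midpoints. On each of the other two edges, the center maximizes $x_2(1-x_2)(2-x_2)$, so $x_2=1-1/\sqrt3$. Now add the redundant inequality $1+x_2\ge0$. The product becomes symmetric about $x_2=1/2$, and all four centers are midpoints. Hence $\tau=1/2$ for this polygon.

We locate centers by the signs of derivatives. For $s$ nonnegative on $[u,v]$ and $0<z<1$, define

$$
D(s;u,v,z)=\frac{s(v)-s(u)}{(1-z)s(u)+z\,s(v)},
$$

with $D=0$ if $s$ vanishes at both ends. Then

$$
-\frac1{1-z}\le D(s;u,v,z)\le\frac1z , \tag{1}
$$

and the left inequality is an equation when $s(v)=0<s(u)$. The sum $\sum_r w_rD(s_r;u,v,z)$ is the derivative of the barrier along the edge. It decreases strictly in $z$ and vanishes at the center. The following is the usual estimate for analytic centers [12], applied to an edge.

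**Lemma 2.1** *If $\mathcal P$ has $m$ facets, then every edge has depth at least $1/(m-n+1)$ in a prime representation with unit weights.*

**Proof:** At least $n-1$ slacks vanish on $[u,v]$, and at least one more vanishes at $v$. So at most $m-n$ slacks increase toward $v$. With $\theta=1/(m-n+1)$, the derivative at $z=1-\theta$ is at most $(m-n)/(1-\theta)-1/\theta=0$. The same argument applies at $u$. ■

## 3 Truncated Edges and an Obstruction to Centering

The idea of this section is to shorten some edges of a polytope $\mathcal P_0$ by very thin cuts. An inequality can strongly repel the center of a shortened edge from its new vertex only if it is nearly tight along that edge. We arrange that such an inequality drives the centers of many other shortened edges toward their new vertices.

An *oriented* edge is written $e=[u_e,v_e]$, and its direction is $d_e=v_e-u_e$.

**Definition.** Let $\eta>0$. An edge $e$ of $\mathcal P_0$ is said to *$\eta$-repel* an oriented edge $e'$ if the slack $s$ of every facet containing $e$ satisfies $s(u_{e'})<\eta\, s(v_{e'})$.

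Fix $\theta\in(0,1/2)$, a finite nonempty index set $E$, subsets $A(e)\subseteq E\setminus\{e\}$, and numbers $c_e>0$. Assume that

$$
\gamma=\min_{e\in E}\Big\{\frac1{1-\theta}\sum_{e'\in A(e)}c_{e'}-\frac{c_e}{\theta}\Big\}>0 . \tag{2}
$$

Choose $\delta\in(0,1/4]$ such that

$$
\Big(4+\frac2\theta\Big)\,\delta\sum_{e\in E}c_e<\gamma,\qquad\text{and set }\eta=\delta^2 . \tag{3}
$$

Notice that $\eta$ has been chosen without reference to a polytope. We call an $n$-dimensional polytope $\mathcal P_0$ *admissible* if it has distinct oriented edges, indexed by $E$, such that

- the directions $d_e$ span $\mathbb R^n$, and
- each $e\in E$ $\eta$-repels every member of $A(e)$.

Let $\mathcal P_0$ be admissible. For $e\in E$, choose an affine function $h_e$ with $h_e(u_e)=0$ and $h_e(v_e)=1$. With $\ell_e$ taken in $\mathcal P_0$, define

$$
\sigma_e=\ell_e-\varepsilon(h_e-\delta),\qquad
\mathcal P_\varepsilon=\{x\in\mathcal P_0:\sigma_e(x)\ge0\text{ for all } e\in E\},\qquad
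b_e=u_e+\delta d_e .
$$

Each interior point of $\mathcal P_0$ is interior to $\mathcal P_\varepsilon$ for small $\varepsilon>0$. In this section, $C$ and the constants implicit in $O(\varepsilon)$ depend only on the data already fixed, and not on $\varepsilon$.

**Lemma 3.1** *For small $\varepsilon$ and every $e\in E$, the polytope $\mathcal P_\varepsilon$ has edges $[u'_e,b_e]\subset e$ and $[b_e,v'_e]$, where $u'_e=u_e+O(\varepsilon)$ and $v'_e=v_e+O(\varepsilon)$.*

**Proof:** Consider the functions $\ell_{e'}$ with $e'\ne e$, together with the slacks of the facets not containing $e$. Each is nonnegative on $e$ and not identically zero there. Hence each is at least $\min\{t,1-t\}/C$ at $u_e+td_e$, for $0\le t\le1$. At this point $\sigma_e=\varepsilon(\delta-t)$. So the face $\mathcal P_\varepsilon\cap e$ is given by an interval of $t$ from $O(\varepsilon)$ to $\delta$. This is the first edge.

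Let $G$ be a two-dimensional face of $\mathcal P_0$ containing $e$, and let $y$ point from $e$ into $G$. In the plane of $G$, the equation $\sigma_e=0$ defines a line $b_e+t(d_e+\varepsilon' y)$, where $0<\varepsilon'=O(\varepsilon)$. The inequalities of the facets containing $e$ all hold on this line exactly when $t\ge0$. By the estimate above, the remaining inequalities hold for $0\le t\le 1-\delta-O(\varepsilon)$. A facet that contains $v_e$, but not $e$, excludes $t>1-\delta+O(\varepsilon)$. So the face $\mathcal P_\varepsilon\cap G\cap\{\sigma_e=0\}$ is the second edge. ■

We call these the *short* and the *long* edge of $e$. The next lemma says that no inequality, redundant or not, can decrease substantially along two short edges.

**Lemma 3.2** *For small $\varepsilon$, every affine function $s$ that is nonnegative on $\mathcal P_\varepsilon$ satisfies*

$$
s(b_e)\ge(1-2\delta)\,s(u'_e) \tag{4}
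$$

*for all but at most one $e\in E$.*

**Proof:** Write $s=s_0+\sum_e\mu_e\sigma_e$, where $s_0\ge0$ on $\mathcal P_0$ and $\mu_e\ge0$. Let $M=\mu_{e^*}$ be the largest coefficient, and set $\bar s=s_0+\sum_e\mu_e\ell_e$. On $\mathcal P_0$ we have $\bar s\ge0$ and $|s-\bar s|\le C\varepsilon M$.

Let $e\ne e^*$. Then $\bar s(b_e)\ge M\ell_{e^*}(b_e)\ge M/C$, so $|s-\bar s|\le C^2\varepsilon\,\bar s(b_e)$ on $\mathcal P_0$. Also, $b_e$ is a convex combination of $u'_e$ and $v_e$ in which $u'_e$ has coefficient at least $1-\delta$. Thus $\bar s(b_e)\ge(1-\delta)\bar s(u'_e)$. It follows that

$$
s(b_e)\ge(1-C^2\varepsilon)\,\bar s(b_e),\qquad
s(u'_e)\le\Big(\frac1{1-\delta}+C^2\varepsilon\Big)\bar s(b_e).
$$

These imply (4) once $\varepsilon$ is below a threshold that does not depend on $s$. ■

Inequalities that are nearly constant on the polytope require separate care. Each has little effect, but their weights are unrestricted, so together they can imitate any linear objective. We use the long edges to cancel this effect exactly. The vectors $v'_e-b_e$ converge to the spanning family $(1-\delta)d_e$. Hence, for small $\varepsilon$, there are numbers $\lambda_e$ with

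$$
\sum_e c_e(b_e-u'_e)=\sum_e\lambda_e(v'_e-b_e),\qquad
\lambda_e=\frac{\delta c_e}{1-\delta}+O(\varepsilon)\in(0,2\delta c_e). \tag{5}
$$

For $s$ nonnegative on $\mathcal P_\varepsilon$, define

$$
\psi_e(s)=D(s;u'_e,b_e,1-\theta),\qquad \chi_e(s)=D(s;b_e,v'_e,\theta),
$$

$$
\Phi_\varepsilon(s)=\sum_{e\in E}\big(c_e\psi_e(s)-\lambda_e\chi_e(s)\big).
$$

By (1), $\psi_e\ge-1/\theta$ and $\chi_e\le1/\theta$. Further, (4) implies $\psi_e(s)\ge-4\delta$. Indeed, if $s$ decreases along the short edge, the numerator of $\psi_e(s)$ is at least $-2\delta s(u'_e)$, and the denominator is at least $s(u'_e)/2$.

**Lemma 3.3** *For small $\varepsilon$, we have $\Phi_\varepsilon(s)>0$ for every nonconstant affine function $s$ that is nonnegative on $\mathcal P_\varepsilon$.*

**Proof:** Suppose not. Then there are $\varepsilon^k\to0$ and nonconstant functions $s^k(x)=\alpha^k+g^k\cdot x$, nonnegative on $\mathcal P_{\varepsilon^k}$, with $\Phi_{\varepsilon^k}(s^k)\le0$. Since $\Phi_\varepsilon$ is invariant under positive scaling, we may assume that $\max_{\mathcal P_0}|s^k|=1$. Passing to a subsequence, $s^k\to s$, where $s(x)=\alpha+g\cdot x$ is nonzero and nonnegative on $\mathcal P_0$.

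*Case 1: $s$ vanishes identically on no edge of $E$.* The denominators of $\psi_e$ and $\chi_e$ are the values of $s^k$ at points that converge, respectively, to

$$
z_e=u_e+(1-\theta)\delta\, d_e\qquad\text{and}\qquad y_e=z_e+\theta d_e .
$$

These points lie in the relative interior of $e$, so $s$ is positive at both. Therefore

$$
\Phi_{\varepsilon^k}(s^k)\to\delta\sum_e c_e\,(g\cdot d_e)\Big(\frac1{s(z_e)}-\frac1{s(y_e)}\Big)
=\delta\theta\sum_e\frac{c_e\,(g\cdot d_e)^2}{s(z_e)s(y_e)} .
$$

If $g\ne0$, this is positive because the $d_e$ span, which is a contradiction.

If $g=0$, then $s\equiv1$, and we may assume that $g^k/\|g^k\|\to\hat g$. In each term of $\Phi_{\varepsilon^k}(s^k)$, substitute

$$
\frac1{s^k(x)}=\frac1{\alpha^k}-\frac{g^k\cdot x}{\alpha^k s^k(x)} .
$$

The contributions of $1/\alpha^k$ cancel by (5). The remaining terms give

$$
\frac{\Phi_{\varepsilon^k}(s^k)}{\|g^k\|^2}\to\delta\sum_e c_e(\hat g\cdot d_e)\big(\hat g\cdot(y_e-z_e)\big)=\delta\theta\sum_e c_e(\hat g\cdot d_e)^2>0,
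$$

which is again a contradiction.

*Case 2: $s$ vanishes identically on some edge of $E$.* By Lemma 3.2, we may assume that there is a fixed $e^*$ such that every $s^k$ satisfies (4) for all $e\ne e^*$. If $s$ vanishes on $e^*$, put $e^\circ=e^*$.

Otherwise, let $e^\circ$ be any edge of $E$ on which $s$ vanishes. In this situation $s(b_{e^*})$ is positive and is at least $(1-\delta)s(u_{e^*})$, so $s^k$ also satisfies (4) at $e^*$ for large $k$. Either way, for large $k$,

$$
\psi_e(s^k)\ge-4\delta\quad\text{for all } e\ne e^\circ . \tag{6}
$$

The function $s$ is a nonzero, nonnegative combination of facet slacks of $\mathcal P_0$. Because it vanishes on $e^\circ$, only facets containing $e^\circ$ occur. For $e\in A(e^\circ)$, admissibility now gives $s(u_e)<\delta^2s(v_e)$. Since $s(b_e)\ge\delta s(v_e)>0$, the ratio $\rho=s(u_e)/s(b_e)$ is less than $\delta$, and

$$
\psi_e(s^k)\to\frac{1-\rho}{1-\theta+\theta\rho}\ge\frac{1-2\delta}{1-\theta}\ge\frac1{1-\theta}-4\delta . \tag{7}
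$$

Use (7) on $A(e^\circ)$, the bound $-1/\theta$ on $e^\circ$, and (6) on the remaining edges. Since $\lambda_e\chi_e\le2\delta c_e/\theta$, we obtain

$$
\liminf_{k\to\infty}\Phi_{\varepsilon^k}(s^k)\ge\gamma-\Big(4+\frac2\theta\Big)\delta\sum_e c_e>0
$$

by (3). This contradiction completes the proof. ■

The main result of this section now follows by summation.

**Theorem 3.1** *Assume (2), and choose $\eta$ by (3). If there is an admissible $n$-dimensional polytope with at most $f$ facets, then there is an $n$-dimensional polytope with at most $f+|E|$ facets for which every weighted representation has an edge of depth less than $\theta$. In particular, $\tau_n(f+|E|)\le\theta$.*

**Proof:** Take $\mathcal P_\varepsilon$ with $\varepsilon$ small, and suppose that a weighted representation gives every edge depth at least $\theta$. Then $\sum_rw_r\psi_e(s_r)\le0$ and $\sum_rw_r\chi_e(s_r)\ge0$ for each $e\in E$. Hence $\sum_rw_r\Phi_\varepsilon(s_r)\le0$. However, $\Phi_\varepsilon$ is zero on constant slacks and positive on all others, and the representation contains nonconstant slacks. ■

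## 4 Polytopes That Cannot Be Well Centered

We now construct admissible polytopes. In each construction, the sets $A(e)$ and the numbers $c_e$ are specified combinatorially, so they and $\theta$ determine $\eta$ in advance. We then fix a ratio $\omega\in(0,\eta)$, and finally take a parameter $\kappa>0$ sufficiently small. The first coordinate, $t$, is called the *height*, and edges are oriented toward increasing height.

**Theorem 4.1** *For every integer $L\ge2$, $\ \tau_2(4L+1)\le1-2^{-1/L}$.*

**Proof:** Let $1-2^{-1/L}<\theta<1/2$. Put $t_0=0$ and $t_k=\omega^{L-k}$ for $1\le k\le L$. Let $\mathcal P_0$ be the convex hull of the points

$$\big(t_k,\ \pm(t_k-\kappa t_k^2)\big),\qquad 0\le k\le L .$$

Its boundary consists of two chains of $L$ edges, both starting at the origin, and one edge at height 1. Let $E$ be the set of $2L$ chain edges. Their directions span $\mathbb R^2$. Number the edges of each chain $k=0,\dots,L-1$, and let $A(e)$ consist of the later edges of the chain of $e$ together with all edges of the other chain.

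The slack of edge $k$ on the chain with sign $\pm$ is

$$
s(t,y)=t\mp y-\kappa\big((t_k+t_{k+1})t-t_kt_{k+1}\big).
$$

At a vertex of height $t$ on its own chain, it equals $\kappa(t-t_k)(t-t_{k+1})$. So on each later edge, its initial value is at most $\omega^2$ times its final value, which is positive. At the vertices of the other chain it equals $2t+O(\kappa)$. Thus $e$ $\eta$-repels every member of $A(e)$ when $\kappa$ is small.

Put $R_k=2^{1-k/L}$, and give edge $k$ of each chain the number $c_e=R_k-R_{k+1}$. These numbers sum to 1 on each chain, so their sum over $A(e)$ is $1+(R_{k+1}-1)=R_{k+1}$. Condition (2) becomes $(1-\theta)R_k<R_{k+1}$, which holds by the choice of $\theta$. Apply Theorem 3.1 with $f=2L+1$, and let $\theta$ decrease to $1-2^{-1/L}$. ■

Since $1-2^{-1/2}<0.3$, the case $L=2$ answers the question in the introduction.

**Corollary 4.1.1** *There is a polygon with at most nine sides such that, for every weighted representation, some central path ends on an optimal edge at depth less than $0.3$. Its limit is therefore not the prime analytic center of the optimal set.*

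In higher dimensions, we need several edges for each facet. The following device provides them.

**Lemma 4.1** *Let $\xi_0<\dots<\xi_L<T_1<\dots<T_L$. There are slopes $0<\beta_0<\dots<\beta_L$ such that, for $1\le k\le L$, the maximum over $i$ of $\Lambda_i(T_k)$, where $\Lambda_i(t)=\beta_i(t-\xi_i)$, is positive and is attained exactly at $i=k-1$ and $i=k$.*

**Proof:** Put $\beta_0=1$ and $\beta_k=\beta_{k-1}(T_k-\xi_{k-1})/(T_k-\xi_k)>\beta_{k-1}$. The difference $\Lambda_k-\Lambda_{k-1}$ is increasing and vanishes at $T_k$, which gives the claim. ■

For the rest of this section, let $T_k=\omega^{L+2-k}$ and $T'_k=T_k/\omega$ for $1\le k\le L$. Fix $0<\xi_0<\dots<\xi_L<T_1$. Let $\beta_i,\Lambda_i$ and $\beta'_i,\Lambda'_i$ be given by Lemma 4.1 for these two sequences of heights.

The *pyramid over* a polytope $Q$ is $\{(t,y):0\le t\le1,\ y\in tQ\}$. Each vertex of $Q$ gives a ray of this pyramid. Each facet of $Q$ gives a side facet, whose slack is a linear form.

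**Theorem 4.2** *For every integer $L\ge3$, $\ \tau_3(4L^2+L+1)\le1/(3L^2-5L+3)$.*

**Proof:** Take the pyramid over a polygon with $2L$ vertices, and mark every second ray. For a marked ray, let $a$ and $a'$ be the slacks of its two side facets, so that $(t,a,a')$ are coordinates on $\mathbb R^3$. Add the cuts

$$
\frac a{\beta_i}+\frac{a'}{\beta'_i}\ge\kappa(t-\xi_i),\qquad i=0,\dots,L .
$$

Doing this for each marked ray gives $\mathcal P_0$, which has at most $f=2L+1+L(L+1)$ facets.

In the coordinates of one marked ray, consider the points

$$
p_k=\big(T_k,\ \kappa\Lambda_k(T_k),\ 0\big),\qquad q_k=\big(T'_k,\ 0,\ \kappa\Lambda'_k(T'_k)\big),\qquad 1\le k\le L .
$$

By Lemma 4.1, they satisfy the cuts of this ray, with equality for cuts $k-1$ and $k$. As $\kappa\to0$, they converge to points of the ray with heights in $(0,1)$. So for small $\kappa$, they strictly satisfy all inequalities other than these cuts and $a,a'\ge0$. Each point has three independent tight inequalities, and hence is a vertex.

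The segments $[p_k,p_{k+1}]$ and $[q_k,q_{k+1}]$, for $k<L$, lie on cut $k$ and on one side facet. The segment $[p_k,q_k]$ lies on cuts $k-1$ and $k$. These $3L-2$ segments are therefore edges, and on each the initial height is $\omega$ times the final height.

Let $E$ consist of these edges for all $L$ marked rays. Their directions span $\mathbb R^3$ for small $\kappa$, because the marked rays do. Let $A(e)$ consist of the edges belonging to the other marked rays.

As $\kappa\to0$, an inequality that is tight on $e$ converges to a nonzero, nonnegative combination of $a$ and $a'$. This linear form is positive on every other marked ray. Hence the ratio of the initial to the final slack on a member of $A(e)$ converges to $\omega<\eta$, and $\mathcal P_0$ is admissible for small $\kappa$.

With all $c_e=1$, condition (2) holds whenever $\theta>1/(|A(e)|+1)$. Here $|A(e)|+1=(L-1)(3L-2)+1=3L^2-5L+3$, and $f+|E|=4L^2+L+1$. Theorem 3.1 completes the proof. ■

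In dimension four, one cut can create many edges at once.

**Theorem 4.3** *For all integers $n\ge4$ and $L\ge5$,*

$$
\tau_n(L^3+3L^2+4L+n-3)\le\frac1{(L-1)(L^2-L-12)+1}.
$$

**Proof:** First let $n=4$. Begin with a simplicial 3-polytope that has $L$ vertices. For each of these vertices, repeat the following $L$ times: place a new vertex just beyond a triangle that contains it. The result is simplicial, has $L^2+L$ vertices, and the original vertices have degree at least $L$.

Now truncate every vertex slightly. This gives a simple 3-polytope $Q$ with at most $3(L^2+L)$ facets. The facets created by truncation are pairwise disjoint, and the other facets are hexagons. Each vertex of $Q$ lies on one facet of the first kind and on two hexagons. The original $L$ vertices give facets $F_1,\dots,F_L$, each with at least $L$ vertices. Mark $L$ vertices on each of them.

In the pyramid over $Q$, let $a_l$ be the slack corresponding to $F_l$. Add the cuts

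$$
a_l\ge\kappa\Lambda_i(t),\qquad l=1,\dots,L,\quad i=0,\dots,L .
$$

The resulting polytope $\mathcal P_0$ has at most $f=4L^2+4L+1$ facets.

For a marked vertex of $F_l$, let $a'$ and $a''$ be the slacks corresponding to its two hexagons. In the coordinates $(t,a_l,a',a'')$, put $p_k=(T_k,\kappa\Lambda_k(T_k),0,0)$. As in the preceding proof, for small $\kappa$ these points are vertices and the $L-1$ segments $[p_k,p_{k+1}]$ are edges. Let $E$ consist of these edges for all $L^2$ marked rays. The marked rays span $\mathbb R^4$, so the edge directions span for small $\kappa$.

As $\kappa\to0$, an inequality that is tight on such an edge $e$ converges to $a_l$, $a'$ or $a''$. At most $L+12$ marked rays lie in the zero set of at least one of these three forms. Let $A(e)$ consist of the edges belonging to the remaining marked rays. On these edges the slack ratios converge to $\omega$, so $\mathcal P_0$ is admissible for small $\kappa$. We have

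$$|A(e)|\ge(L-1)(L^2-L-12),\qquad f+|E|=L^3+3L^2+4L+1 .$$

Theorem 3.1, with all $c_e=1$, proves the case $n=4$.

A weighted representation of a polytope restricts to a weighted representation of any face, with the same edge centers. Forming a pyramid adds one dimension and one facet, so $\tau_{n+1}(m+1)\le\tau_n(m)$. This proves the remaining cases. ■

## 5 The Best Representations

Lemma 2.1 already matches Theorem 4.3 asymptotically. In dimensions two and three, redundant inequalities do better than that lemma. The reason is that a slightly tilted copy of a facet inequality acts almost like the original away from that facet, while it can repel from either end of a chosen edge within the facet.

Let $\mathcal P$ have facet slacks $s_1,\dots,s_m$, and give them weights $w_i>0$. An *assignment* chooses, for each edge $e$, a facet $\varphi(e)$ containing $e$ and an amount $\nu_e\ge0$. The amounts assigned to facet $i$ must total at most $w_i$. For an end $v$ of $e$, define

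$$
\begin{aligned}
S(e,v)&=\nu_e+\sum\{w_i:\text{facet } i\text{ contains } v\text{ but not } e\},\\
H(e,v)&=\sum\{w_i: s_i\text{ increases strictly along } e\text{ toward } v\}+\sum\{\nu_{e'}: e'\ne e,\ e\subseteq\varphi(e')\}.
\end{aligned}
$$

**Lemma 5.1** *Let $0<\theta<1/2$. If an assignment satisfies $(1-\theta)S(e,v)>\theta H(e,v)$ for every edge $e$ and both of its ends $v$, then $\mathcal P$ has a representation with unit weights in which every edge has depth greater than $\theta$.*

**Proof:** For each edge $e$ and each end $v$, introduce the slack

$$r_{e,v}=s_{\varphi(e)}+\kappa\ell_e+\kappa^2\ell_v .$$

For $e=[u,v]$, remove the amount $\nu_e$ from the weight of $s_{\varphi(e)}$. Give $\zeta_e\nu_e$ to $r_{e,v}$ and $(1-\zeta_e)\nu_e$ to $r_{e,u}$, where $\zeta_e\in[0,1]$ is to be chosen.

Fix $e=[u,v]$ and let $\kappa\to0$. At relative interior points of $e$, the logarithmic derivative of $r_{e',v'}$ along $e$ converges to that of

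- $s_{\varphi(e')}$, if $e\not\subseteq\varphi(e')$;
- $\ell_{e'}$, if $e\subseteq\varphi(e')$ and $e\neq e'$;
- $\ell_{v'}$, if $e=e'$.

The derivative of the barrier along $e$ therefore converges to

$$
B(z,\zeta_e)=R(z)+\nu_e\Big(\frac{1-\zeta_e}z-\frac{\zeta_e}{1-z}\Big).
$$

Here $R$ collects the facets not containing $e$, with their full weights $w_i$, and the functions $\ell_{e'}$ from the second case, with weights $\nu_{e'}$. In particular, $R$ does not depend on any of the shares $\zeta_{e'}$. The function $B$ decreases strictly in $z$.

By (1) and the hypothesis,

$$B(1-\theta,1)\le \frac{H(e,v)}{1-\theta}-\frac{S(e,v)}\theta<0 ,$$

and symmetrically $B(\theta,0)>0$. So the sets $\{\zeta:B(\theta,\zeta)>0\}$ and $\{\zeta:B(1-\theta,\zeta)<0\}$ are nonempty and relatively open in $[0,1]$. They cover $[0,1]$ because $B(\theta,\zeta)>B(1-\theta,\zeta)$. Hence they intersect, and we choose $\zeta_e$ in the intersection.

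These finitely many strict inequalities persist for small $\kappa>0$. They also persist when all weights are perturbed slightly to positive rational numbers. Clear denominators and repeat each inequality accordingly. ■

**Theorem 5.1** *Every 3-dimensional polytope with $m$ facets has $\tau(\mathcal P)\ge4/(3m)$.*

**Proof:** The dual graph is simple and planar, so any $k$ edges of $\mathcal P$ lie in at least $k/3$ facets altogether. By Hall's theorem, the edges can be assigned to facets containing them so that each facet receives at most three. (This is the well-known orientation of a planar graph with out-degree at most three; see [4].)

Put $w_i=3$ and $\nu_e=1$. Then $S(e,v)\ge4$. No weight is counted twice in $S(e,v)+H(e,v)$, because the amounts $\nu$ in these sums come from facets containing $e$, while the weights $w_i$ come from two disjoint sets of other facets. Hence $S(e,v)+H(e,v)\le3m$, and Lemma 5.1 applies to every $\theta<4/(3m)$. ■

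For polygons, we choose the weights by a fixed point argument.

**Theorem 5.2** *Every polygon with $m$ sides has $\tau(\mathcal P)\ge(\ln16)/m-88/m^2$.*

**Proof:** Number and orient the edges counterclockwise, with indices modulo $m$. Let $\alpha_e$ be the angle of the direction of edge $e$. The slack $s_i$ increases along $e$ exactly when $\sin(\alpha_e-\alpha_i)>0$. For a probability vector $w$, define

$$
G(\phi)=\sum_iw_i\operatorname{sgn}\sin(\phi-\alpha_i),\qquad G_e=|G(\alpha_e)|,\qquad M_e=\max\{G_{e-1},G_e,G_{e+1}\},
$$

where $\operatorname{sgn}0=0$. The numbers $M_e\in[0,1]$ depend continuously on $w$. By Brouwer's theorem, there is a $w$ such that

$$
w_e=\rho\,(1+M_e)\quad\text{for all } e,\qquad\text{where } \rho=\Big(\sum_e(1+M_e)\Big)^{-1}.
$$

In particular, $\rho\le1/m$ and $0<w_e\le2/m$.

Assign each edge to itself, with $\nu_e=w_e$. For either end $v$ of $e$,

$$
S(e,v)=w_e+w_{e\pm1}\ge2\rho(1+G_e),\qquad H(e,v)\le\tfrac12(1+G_e).
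$$

Lemma 5.1 now gives

$$
\tau(\mathcal P)\ge\min\Big\{\frac12,\ \frac{4\rho}{1+4\rho}\Big\}. \tag{8}
$$

It remains to bound $\rho$ from below. We claim that

$$
\sum\{w_e: G_e\le h+2/m\}\ge h\qquad\text{for } 0<h<1 . \tag{9}
$$

This is clear if every $G_e\le h$. Otherwise, we use two properties of the step function $G$: it satisfies $G(\phi+\pi)=-G(\phi)$, and each of its values is the mean of the one-sided limits. They give an angle $\phi_0$, not congruent modulo $\pi$ to any $\alpha_i$, with $G(\phi_0)>h$.

Between $\phi_0$ and $\phi_0+\pi$, the function $G$ passes from above $h$ to below $-h$. So the closed intervals spanned by its downward jumps cover $[-h,h]$. A downward jump occurs at an angle $\alpha_e+\pi$, has length at most $2w_e$, and has midpoint $-G(\alpha_e)$. If its interval meets $[-h,h]$, then $G_e\le h+w_e\le h+2/m$. Different jumps correspond to different edges, and the lengths of the jumps meeting $[-h,h]$ total at least $2h$. This proves (9).

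By (9), the $h$-quantile of the numbers $G_e$, under the distribution $w$, is at most $h+2/m$. Therefore

$$
\sum_e\frac{w_e}{1+G_e}\ge\int_0^1\frac{dh}{1+h+2/m}\ge\ln2-\frac2m .
$$

The variation of $G$ over a full turn is at most 4, so $\sum_e(M_e-G_e)\le2\sum_e|G_{e+1}-G_e|\le8$. Consequently,

$$
m\rho=\sum_e\frac{w_e}{1+M_e}\ge\sum_e\frac{w_e}{1+G_e}-\frac2m\sum_e(M_e-G_e)\ge\ln2-\frac{18}m .
$$

Finally, $4\rho/(1+4\rho)\ge4\rho-16\rho^2\ge(\ln16)/m-88/m^2$. The last quantity is less than $1/2$, so the result follows from (8). ■

Combining the last two sections gives the main result.

**Theorem 5.3** *As $m\to\infty$,*

$$
\tau_2(m)=\frac{\ln16}m+O(m^{-2}),\qquad \tau_3(m)=\frac4{3m}+O(m^{-3/2}),
$$

*and, for each fixed $n\ge4$,*

$$
\tau_n(m)=\frac1m+O(m^{-4/3}).
$$

*The upper bounds hold for all weighted representations. The lower bounds need only representations with unit weights.*

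**Proof:** The function $\tau_n$ is nonincreasing. For the upper bounds, apply Theorems 4.1, 4.2 and 4.3 with the largest $L$ allowed by $m$. These values are $m/4+O(1)$, $\sqrt m/2+O(1)$ and $m^{1/3}+O(1)$, respectively. In the first case, use $1-2^{-1/L}\le(\ln2)/L$.

The lower bounds for $n\ge4$ and $n=3$ are Lemma 2.1 and Theorem 5.1. For $n=2$, consider a polygon with $m'\le m$ sides. If $m'\le m/3$, Lemma 2.1 gives depth greater than $3/m>(\ln16)/m$. Otherwise, Theorem 5.2 gives $\tau\ge(\ln16)/m-792/m^2$. ■

The decay in Theorem 5.3 comes from using fixed weights on logarithms, and other barriers avoid it. The universal barrier $F$ is self-concordant with parameter $n$ [8]. At a point $x$ of its central path, $\langle\nabla F(x),y-x\rangle\ge0$ for every optimal $y$. By [10, Theorem 4.2.5], this implies that $y-x$ has local norm at most $n+2\sqrt n$. The unit ball of the local norm about $x$ lies in $\mathcal P$, so $x-(y-x)/(n+2\sqrt n)\in\mathcal P$. Taking $y$ to be each end of an optimal edge, we see that every cluster point of this path on the edge has depth at least $(1+\sqrt n)^{-2}$, whatever the number of facets. Theorem 5.3 shows that no choice of redundant inequalities and fixed weights has such a guarantee.

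## 6 Avenues for Further Research

Several questions remain open.

1. Corollary 4.1.1 uses at most nine sides. What is the least number of sides of a polygon for which no representation centers every edge at its midpoint?

2. Our lower bounds on $\tau_n(m)$ concern edges. One can ask for the best constants when limits must be deep in optimal faces of every dimension.

3. The examples in dimensions three and higher are not required to be simple. Do the same constants govern simple polytopes?

4. Our examples have edges of very different lengths. How does $\tau(\mathcal P)$ depend on a condition measure of the data, such as those used in the sensitivity analysis of central paths (see [7] for that setting)?
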